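# Sampling Random Walks on Undirected Graphs in Nearly Linear Work, Polylogarithmic Depth and Nearly Optimal I/O

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized pagerank, hitting times and many other proximity measures can be estimated by simulating random walks. On a disk-resident graph, simulation can cost one page-fault per step. Sarkar and Moore proposed clustering the graph so that walks seldom leave a page, but this cannot help when the graph has no good clusters. We give a simulation whose cost does not depend on cluster quality.

Take any undirected graph with $m$ edges and weights in $[1,W]$. We sample the complete trajectories of independent walks with prescribed start nodes and total length $L$, within total variation distance $\epsilon$, in $\tilde O(m+L)$ expected work and polylogarithmic depth. Consequently $\tilde O(1+(m+L)/B)$ expected transfers of pages of size $B$ suffice, using only sequential sweeps over files. Arithmetic has unit cost, and the logarithms are of $(m+L)W/\epsilon$. Earlier samplers of polylogarithmic depth pay at least the product of the number of nodes and the length of the walk. For directed graphs we prove a reduction, with the same bounds, to polylogarithmically many linear systems.

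## 1 Introduction

Sarkar and Moore [17] asked how to handle a disk-resident graph so that any measure based on random walks becomes cheap to compute. Their answer was to store one cluster per page and simulate walks on this representation. They also found that simulation still faults often on graphs that lack well-defined clusters. A better partition cannot repair this in general. In an expander, a constant fraction of the edges leave every page.

The underlying difficulty is that a random walk looks sequential: each step decides which part of the graph is needed next. The usual remedy is to prepare short walks at all nodes and stitch them together [3, 8, 10, 14]. Most of the prepared walks are never used. For one walk of $n$ steps on a sparse graph with $n$ nodes, all samplers of polylogarithmic depth that we know of need $\Omega(n^2)$ work.

Our first contribution removes this waste on undirected graphs. We sample any batch of walks, up to a small total variation error, in polylogarithmic depth and with expected work nearly linear in the size of the input plus the output. On disk, the expected cost is within polylogarithmic factors of reading the graph once and writing the walks down.

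Our second contribution is the reduction behind this result. For every finite Markov chain, reversible or not, sampling trajectories in parallel reduces to solving linear systems in parallel. For undirected graphs a suitable solver is known [16]. For directed graphs the result remains conditional on such a solver.

The algorithm turns nodes into sinks in a random order and lets the walk jump across a small cluster around each sink. The central estimate is that, on average, the number of jumps is of the order of the number of *distinct* nodes visited, however often the walk backtracks. Walks made of jumps are therefore cheap enough to prepare everywhere. We then recover the steps inside only those jumps that were actually used.

The results are asymptotic. The powers of the logarithm are large, and we report no experiments. The algorithm reads the whole graph, so it is meant for long walks or large batches.

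Section 2 reviews the models and earlier work. Sections 3.1–3.3 construct and analyze the sinks, and Sections 3.4–3.6 give the algorithm. Section 4 draws the consequences for disk-resident graphs. The appendix contains the complete proofs of the statements in Section 3.

## 2 Background and Related Work

**MODELS.** We use a randomized PRAM. *Work* is the number of operations and *depth* is the number of parallel steps. Arithmetic is exact and has unit cost, and a number occupies one word. On disk, a page holds $B$ words, main memory holds at least a sufficiently large constant number of pages, and we count page transfers (I/Os). One step of a PRAM that uses $O(w)$ processors and cells can be simulated by $O(1)$ sorts and scans of $O(w)$ records [4].

**WALKS ON DISK.** The clustered representation of [17] and the blocking schemes of [15] follow the walk one step at a time, so their savings depend on the graph. Das Sarma, Gollapudi and Panigrahy [8] introduced stitching in the streaming model. They use about $\sqrt L$ passes over the edges and keep data for every node in main memory.

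**PARALLEL WALKS.** One can draw a step for every pair of a node and a time and then apply pointer jumping, at cost $\tilde O(m+nL)$. See [3, 11] for algorithms of this kind. Samplers based on matrix powers, as in [2], use polynomial work. In the massively parallel model, Łącki, Mitrović, Onak and Sankowski [14] obtain independent walks of length $L$ from all nodes in $O(\log L)$ rounds and $\tilde O(mL)$ space. Kapralov, Lattanzi, Nouri and Tardos [10] study prescribed start nodes, which is our problem. For $k$ walks of length $t$ and a parameter $\lambda>1$, they use $O(\log t\,\log_\lambda k)$ rounds and $\tilde O(m\lambda t^4+k\lambda t)$ space. We borrow from these two papers the idea of stocking slightly more pieces than the expected demand.

**LINEAR SYSTEMS AND SHORTCUTS.** We use the following result of Peng and Spielman [16, Theorem 1.2]. Let $M$ be symmetric, positive definite and diagonally dominant, with nonpositive off-diagonal entries, $m$ nonzeros and condition number at most $\kappa$. With probability at least $1/2$, one can solve $Mx=b$ to relative error $\xi$ in the $M$-norm, with work $m\,\mathrm{polylog}(m\kappa/\xi)$ and depth $\mathrm{polylog}(m\kappa/\xi)$.

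Jumping out of a cluster by computing its exit distribution is due to Kelner and Mądry [12], and Schild [18] developed it much further. Those algorithms are sequential and discard the skipped steps. Our levels resemble the elimination of nearly independent sets in [13], and random terminals are used to keep walks short in [9]. We also use random projections as in [5, 19] and group testing as in [7].

## 3 Proposed Work

The *sampling problem* is as follows. We are given start nodes $x_1,\dots,x_k$, lengths $L_1,\dots,L_k\ge1$ with sum $L$, and $\epsilon\in(0,1/2)$. We must output $k$ node sequences whose joint law is within total variation distance $\epsilon$ of independent walks with these starts and lengths.

**Theorem 3.1.** *Consider an undirected graph with $m$ edges, no isolated nodes and weights in $[1,W]$. Let $N=(m+L)W/\epsilon$. The sampling problem can be solved with expected work $(m+L)\,\mathrm{polylog}\,N$ and depth $\mathrm{polylog}\,N$.*

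We write $\tilde O$ to hide powers of $\log N$. Put $\Lambda=\lceil C_0\ln^2N\rceil$ for a large constant $C_0$.

A call to SOLVE takes a substochastic matrix $Q$ with $\|(I-Q)^{-1}\|_\infty\le e^{\Lambda}$ and a vector $b$ with entries of magnitude $e^{O(\Lambda)}$. It returns $(I-Q)^{-1}b$ or $b(I-Q)^{-1}$, as requested, with error at most $e^{-C_1\Lambda}$ per entry. Here $C_1$ is another large constant. The *size* of a matrix is its dimension plus its number of nonzeros.

**Theorem 3.2.** *Consider any finite Markov chain with $m$ nonzero transition probabilities, and let $N=(m+L)/\epsilon$. The sampling problem can be solved with $\mathrm{polylog}\,N$ calls to SOLVE on matrices of expected total size $\tilde O(m)$, plus expected work $\tilde O(m+L)$ and depth $\mathrm{polylog}\,N$.*

To see why stitching alone fails, take a bounded-degree expander and replace each edge by a path of $d$ nodes, so that there are $n$ nodes in all. Crossing a path takes about $d^2$ steps. A walk of length $n$ meets about $n/d^2$ of the roughly $n/d$ branch nodes. Preparing a crossing at every branch node costs $nd$ work. Preparing crossings on demand takes $n/d^2$ rounds. We need to decide where a crossing ends before paying for its steps.

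**NOTATION.** An *instance* $\mathcal I=(V,P,s)$ consists of $n$ nodes, a substochastic matrix $P$ with $I-P$ invertible, and a vector $s$ of nonnegative integers. Missing probability goes to an absorbing state $\dagger$. The task is to run $s(x)$ independent walks from each node $x$ until absorption. Define

$$G=(I-P)^{-1},\qquad g=sG,\qquad \ell(\mathcal I)=\|g\|_1,\qquad T(\mathcal I)=\|G\|_\infty .$$

Thus $g(v)$ is the expected number of visits to $v$, $\ell$ is the expected total length, and $T$ is the largest expected absorption time. Let $\mathrm{size}(\mathcal I)$ be the size of $P$. For $U\subseteq V$, let $P_U$ be the principal submatrix on $U$ and let $G_U=(I-P_U)^{-1}$, padded with zeros. Visits at time zero always count.

We call $\mathcal I$ *tame* if $\mathrm{size}(\mathcal I)$, $\|s\|_1$ and $T(\mathcal I)$ are all at most $e^{\Lambda/100}$. Sections 3.1–3.6 assume a tame instance. We use the parameters

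$$\theta=\Lambda^{-2},\qquad \eta=\theta^2/16,\qquad J=\frac{24\Lambda\log_2R_0}{\eta},\qquad \Delta=1+\frac{64\Lambda J}{\theta},\qquad \beta=\frac1{4\Delta},$$

where $R_0$ is the least power of two exceeding $n$. Note that $\eta J=O(\Lambda^2)$.

### 3.1 Hot and Cold Nodes

The expected number of walks that visit $v$ is $\rho(v)=g(v)/G(v,v)$. Where $\rho$ is large, we can afford to prepare individual steps. Where it is small, we postpone them.

**Lemma 3.3.** *With $O(\Lambda)$ calls to SOLVE we can label every node hot or cold so that, with probability at least $1-e^{-\Lambda}$, cold nodes have $\rho\le\beta$ and hot nodes have $\rho\ge\beta/10$.*

We call such a labeling *correct*.

### 3.2 A Hierarchy of Sinks

We grow a set $S$ of sinks, starting from $\{\dagger\}$. The matrix $P$ is not changed. Sinks only mark the places where pieces of a walk end.

Given a set $C$ of candidates disjoint from $S$, and $v\in C$, let $h_v(x)$ be the probability that the walk from $x$ first enters $S\cup C$ at $v$. These probabilities sum to at most one over $v$, so few of them are large.

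**Lemma 3.4.** *With $\mathrm{poly}(\Lambda)$ calls to SOLVE we can give every $x\notin S\cup C$ a list of at most $64\Lambda/\theta$ candidates. With probability at least $1-e^{-\Lambda}$, every list contains all $v$ with $h_v(x)>\theta/4$.*

A *phase* with parameters $F\subseteq V$ and $R$ has three steps.

1. Make each node of $F\setminus S$ a candidate independently with probability $p=\eta/R$.
2. Compute the lists. The *cluster* $U_v$ of a candidate $v$ consists of $v$ and all nodes that list it.
3. Start a walk at $v$. Let $t_v$ be the probability that, from its first exit from $U_v$ onward, it meets $C$ before $S$. Estimate $t_v$ within $\theta/4$, and accept $v$ if the estimate is at most $3\theta/4$. Add all accepted nodes to $S$.

An *epoch* consists of $12\Lambda/\eta$ phases with the same parameters. We run epochs with $R=R_0,R_0/2,\dots,2$, first with $F$ the hot nodes and then with $F$ the cold nodes. This gives $J$ phases. We abort if $F\not\subseteq S$ after the last epoch for $F$.

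Say that $S$ is *$R$-dense for $F$* if the following holds for every start node: with probability at least $1-e^{-\Lambda}$, the walk visits fewer than $R$ distinct nodes of $F$ before entering $S$.

**Lemma 3.5.** *(a) If $S$ is $R$-dense for $F$ when a phase with parameters $F,R$ begins, each node of $F\setminus S$ is accepted with probability at least $(1-\theta)p$.*

*(b) Let $\mathcal D$ be the event that every epoch begins with $S$ being $R$-dense for $F$ and the construction does not abort. Then $\Pr[\mathcal D]\ge1-e^{-\Lambda}$.*

Let $A_j$ be the nodes accepted in phase $j$. We say that they have *level* $j$. Put $S_j=\{\dagger\}\cup A_1\cup\dots\cup A_j$. We keep the clusters of accepted cold nodes and discard all other clusters. The construction guarantees:

- **(H1)** Each node lies in at most $\Delta$ clusters. For cold $v\in A_j$ we have $U_v\cap S_j=\{v\}$.
- **(H2)** For cold $v\in A_j$, the walk from $v$, once it has left $U_v$, meets $A_j$ before $S_{j-1}$ with probability at most $\theta$.
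- **(H3)** For every $v\in A_j$, the walk from $v$ first enters $S_j\setminus\{v\}$ in $S_{j-1}$ with probability at least $1-\theta$.

The last two hold because accepted nodes have $t_v\le\theta$, and because the cluster used in the test avoids $S_j\setminus\{v\}$.

### 3.3 Effect of Sinks on Backtracking

A *jump* from a hot node is a single step. A jump from a cold node $v$ runs the walk until it leaves $U_v$ and records only $v$ and the exit edge. Let $\nu_v$ be the law of the landing point. A walk splits into consecutive jumps, and we call this sequence its *skeleton*.

A *climb* from $x$ to $S_j$ makes jumps until it stands in $S_j$. It is empty if $x\in S_j$. By (H1), a climb cannot pass through $S_j$ inside a jump, so it ends at the first visit of the underlying walk to $S_j$.

A *leg* of $v\in A_j$ is a jump from $v$ followed by a climb to $S_j$. Let $c(v)$ be the expected number of jumps in a leg of $v$, given the hierarchy.

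**Theorem 3.6.** $\displaystyle \mathbb E\Big[\mathbf 1_{\mathcal D}\sum_{v\text{ cold}}c(v)\Big]=O(\Lambda^2n).$

*Sketch.* Charge a stretch of the walk for its $k$ distinct nodes. If one of them, $v$, becomes a sink, the jump from $v$ usually swallows everything between the first and last visits to $v$. Averaged over $v$, the part before has $(k-1)/2$ distinct nodes, and so has the part after. Together with one unit for the jump, the charge is again $k$. The appendix bounds the errors in this conservation law. ∎

The bound does not involve the number of steps in the legs. On a line with sinks at distance $d$, for example, reaching the next sink takes about $d^2$ steps but visits only about $d$ nodes.

### 3.4 Algorithm SKELETON

A climb to $S_i$ can be built from legs: while the current node $w$ is outside $S_i$, append an independent leg of $w$. We say that the climb *requests* these legs. The level of the current node never increases.

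For cold $w$ put $\gamma_w=G_{U_w}(w,w)$ and $b(w)=2$. For hot $w$ put $\gamma_w=1$ and $b(w)=10g(w)/\beta$.

**Lemma 3.7.** *Let $w\in A_j$ and $i<j$. The number of legs of $w$ requested by a climb from $x$ to $S_i$ has mean*

$$Y(x,w)=G_{V\setminus S_{j-1}}(x,w)/\gamma_w .$$

*Conditioned on being positive, it is geometric with mean $Y(w,w)$. If the labeling is correct, then $1\le Y(w,w)\le b(w)$.*

We stock $\mu(w)$ legs at each node $w$. For $j=1,\dots,J$ in turn, the expected demand at $w\in A_j$ is

$$D(w)=\sum_x\Big(s(x)+\sum_{v\in A_1\cup\dots\cup A_{j-1}}\mu(v)\nu_v(x)\Big)Y(x,w).$$

With $K=(J+1)\Lambda$, we choose an integer $\mu(w)$ such that

$$(1+1/J)D(w)+Kb(w)\ \le\ \mu(w)\ \le\ (1+1/J)D(w)+2Kb(w).\tag{1}$$

This takes one call to SOLVE per level. We round the computed midpoint of the interval. For a correct labeling the interval has length at least $K$, so the numerical error is harmless.

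| SKELETON |
|---|
| 1. Compute $\mu$. Abort as soon as its total exceeds $e^{\Lambda/4}$. |
| 2. For each $v\in A_j$, create $\mu(v)$ tokens with *target* $j$. Each carries an independent jump from $v$ and stands at its landing point. For each $x$, create $s(x)$ empty tokens at $x$ with target $0$. |
| 3. For $j=J,\dots,1$, perform steps 4 and 5. |
| 4. The tokens with target $j$ now carry complete legs. List the legs of each $w\in A_j$ in order of creation. Cut the list into *runs*, ending a run after each leg that does not end at $w$. |
| 5. Repeat $\Lambda$ times: every token with target below $j$ that stands at some $w\in A_j$ appends the next unused run of $w$. Abort if the complete runs are exhausted, or if such a token is still in $A_j$ at the end. |
| 6. Return the tokens with target $0$. |

Table 1: Pseudocode for SKELETON.

**Lemma 3.8.** *Fix a hierarchy, and ignore the abort in step 1. SKELETON can be coupled with the skeletons of the required independent walks so that it either aborts or returns them. If the labeling is correct, it aborts with probability at most $(n+J\|\mu\|_1+J\|s\|_1)e^{-\Lambda}$, and*

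$$\|\mu\|_1\le \mathrm{poly}(\Lambda)\Big(\ell(\mathcal I)+\sum_{v\text{ cold}}c(v)\Big).$$

### 3.5 Algorithm RWSORT

It remains to recover the steps inside each jump, given its exit edge. The classical time reversal of a Markov chain turns this into another instance of the same problem.

**Lemma 3.9.** *Let $\sigma$ be a strictly positive probability vector on $U\subseteq V$. Put $f=\sigma G_U$ and*

$$P'(z,z')=f(z')P(z',z)/f(z)\qquad(z,z'\in U).$$

*Then $P'$ is substochastic. A walk started from $\sigma$ leaves $U$ along $(x,y)$ with probability $f(x)P(x,y)$. Given this exit edge, its path inside $U$, read backwards, is a $P'$-walk from $x$ until absorption.*

To cope with inexact solutions, let $\zeta=e^{-2\Lambda}$. For each cold $v$, use SOLVE to find a vector $f$ such that $f(I-P_{U_v})$ is entrywise within $\zeta$ of $e_v+2\zeta\mathbf 1$. Rescale $f$ to $f_v$ so that $\sigma_v=f_v(I-P_{U_v})$ sums to one. Then $f_v=\sigma_vG_{U_v}$ holds exactly, and

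$$\sigma_v(v)\ge1-e^{-\Lambda},\qquad f_v\ge\sigma_v\ge\zeta/2,\qquad \|f_v\|_1\le T(\mathcal I).\tag{2}$$

| RWSORT($\mathcal I$) |
|---|
| 1. Return if $V$ is empty. Abort if $\mathcal I$ is not tame. |
| 2. Label the nodes, build the hierarchy, and compute the vectors $f_v$. |
| 3. Run SKELETON. Draw the exit edge $(x,y)$ of a jump from a cold $v$ with probability $f_v(x)P(x,y)$. |
| 4. Form $\mathcal I'$. It contains one disjoint copy of the chain $P'$ on $U_v$ for each cold $v$ from which a returned skeleton jumps. Each such jump, with exit edge $(x,y)$, contributes a start at $x$ in that copy. |
| 5. Call RWSORT($\mathcal I'$). Reverse the resulting paths and insert them into the skeletons. |

Table 2: Pseudocode for RWSORT. An abort ends the whole computation with an arbitrary output.

### 3.6 Cost and Approximation Error

We call steps 1–4 a *round*, and take $\mathcal I'$ to be empty if the round aborts.

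**Lemma 3.10.** *A round on a tame instance makes $\mathrm{poly}(\Lambda)$ calls to SOLVE, on matrices of size $\mathrm{poly}(\Lambda)\,\mathrm{size}(\mathcal I)$. Apart from these, it has depth $\mathrm{poly}(\Lambda)$ and expected work $\mathrm{poly}(\Lambda)(\mathrm{size}(\mathcal I)+\ell(\mathcal I))$. Moreover:*

*(a) If $\mathcal I'$ is sampled exactly, the output for $\mathcal I$ has total variation error at most $e^{-\Lambda/6}$.*

*(b) $\mathbb E\,\mathrm{size}(\mathcal I')\le\mathrm{size}(\mathcal I)/2$.*

*(c) $\mathbb E\,\ell(\mathcal I')\le\ell(\mathcal I)+1$.*

*(d) $T(\mathcal I')=O(\Lambda\,T(\mathcal I))$.*

*Sketch.* The clusters overlap at most $\Delta$ times, and each is used with probability at most about $\beta=1/(4\Delta)$. The paths requested from $\mathcal I'$ are disjoint parts of the paths requested from $\mathcal I$. ∎

Because of (b) and (c), the polylogarithmic overheads of successive rounds add up instead of multiplying. Iterating for $O(\log N)$ rounds gives Theorem 3.2. Reversibility passes from $\mathcal I$ to $\mathcal I'$, and this gives Theorem 3.1.

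## 4 Results

### 4.1 Page-faults

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, the sampling problem can be solved with $\tilde O(1+(m+L)/B)$ expected I/Os, using only sequential sweeps over files.*

*Proof.* An execution with work $w$ touches $O(w)$ cells and has polylogarithmically many parallel steps. Simulate each step by sorts and scans [4], using merge sort. This costs $\tilde O(1+w/B)$ I/Os, because $w\le e^{O(\Lambda)}$ always holds. Take expectations. ∎

For a graph given as an unsorted edge list, this is optimal up to polylogarithmic factors. Writing the output takes $\Omega(L/B)$ transfers. Finding the edge at a start node of degree one already takes $\Omega(m/B)$.

| Method | Work or total space | Depth or rounds |
|---|---|---|
| Step by step | $\tilde O(m+L)$ | $\tilde O(L)$ |
| Pointer jumping | $\tilde O(m+nL)$ | polylogarithmic |
| Stitching from all nodes [14] | $\tilde O(mL)$ | $O(\log L)$ |
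| Theorem 3.1 | $\tilde O(m+L)$, expected | polylogarithmic |

Table 3: The cost of obtaining one walk of length $L$ on an undirected graph. The third row is in the massively parallel model, and it uses fewer rounds than our algorithm does.

### 4.2 Nearest Neighbors

Since we output whole trajectories, any Monte Carlo estimator can use them. We illustrate this with the two measures analyzed in [17]. For a walk $X_0=i,X_1,\dots$ that first visits $j$ at time $\tau_j$, personalized pagerank and the discounted hitting time are given by

$$PPV(i,j)=\mathbb E\sum_{t\ge0}\alpha(1-\alpha)^t\mathbf 1[X_t=j],\qquad \alpha\,h_\alpha(i,j)=\mathbb E\big[1-(1-\alpha)^{\tau_j}\big].$$

**Corollary 4.2.** *Take a graph as in Theorem 3.1, $q$ query nodes, and $\alpha,\delta\in(0,1)$. With $\tilde O\big(1+(m+q/(\alpha\delta^2))/B\big)$ expected I/Os we can compute sparse tables that, with probability at least $1-\epsilon$, give both quantities within $\delta$ for all query nodes $i$ and all nodes $j$.*

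*Proof.* Both random variables lie in $[0,1]$. Stopping the walk after $\lceil\alpha^{-1}\ln(2/\delta)\rceil$ steps changes them by at most $\delta/2$, where unvisited nodes get the default values $0$ and $1$. Sample $O(\delta^{-2}\log(qm/\epsilon))$ walks per query, with total variation error $\epsilon/2$, and average by sorting. Hoeffding's inequality and a union bound finish the proof. ∎

Sorting the tables ranks the neighbors of each query node with additive slack $2\delta$.

## 5 Conclusion

Long random walks on undirected graphs can be generated in polylogarithmic depth with nearly linear expected work. On disk they cost nearly as little as a scan, whether or not the graph has good clusters.

Three questions remain. The first is whether our work bound can be made to hold with high probability. The second is whether the logarithmic factors can be reduced enough for practice. The third concerns directed graphs. Fast sequential solvers are known for them [6], and by Theorem 3.2 a solver with nearly linear work and polylogarithmic depth would extend our bounds to all Markov chains.

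## 6 Appendix

Since $\Lambda$ is large and $n\le e^{\Lambda/100}$, we have $ne^{-\Lambda}\le\eta\theta$. We use this without further comment.

**PROOF OF LEMMA 3.3.** One call gives $g$. We estimate the diagonal of $G$ as in [5, 19].

Find a row vector $\pi$ such that all entries of $\pi(I-P)$ lie in $[1,3]$. Then $1\le\pi\le3nT$. The matrix $M=\mathrm{diag}(\pi)(I-P)$ has nonnegative row sums $a_x$ and nonnegative column sums $a'_x$, and

$$z^{\top}Mz=\tfrac12\sum_{x,y}\pi(x)P(x,y)(z_x-z_y)^2+\tfrac12\sum_x(a_x+a'_x)z_x^2=\|Ez\|_2^2$$

for an explicit matrix $E$ with $O(\mathrm{size}(\mathcal I))$ nonzeros. For $z=Ge_v$ we have $Mz=\pi(v)e_v$. Hence

$$\|EGe_v\|_2^2=\pi(v)G(v,v)\ge1 .$$

Let $\Pi$ have $d=O(\Lambda)$ rows of independent entries $\pm1/\sqrt d$. It preserves the squared norm of a fixed vector within a factor of two with probability $1-2e^{-\Omega(d)}$ [1]. It therefore does so for all columns of $EG$ with probability at least $1-e^{-\Lambda}$.

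Computing $\Pi EG$ takes $d$ calls. We obtain every $\rho(v)$ within a factor of two, up to negligible numerical error. Label $v$ hot if its estimate is at least $\beta/3$. ∎

**PROOF OF LEMMA 3.4.** For any $C'\subseteq C$, one call on $P_{V\setminus(S\cup C)}$ gives $\sum_{v\in C'}h_v(x)$ for all $x$.

Assign the candidates independently and uniformly to $32/\theta$ buckets. For each bucket and each bit of the node names, compute this sum over the members whose bit is $0$ and over those whose bit is $1$. At $x$, choose the larger side for every bit. If the resulting name is a candidate, add it to the list of $x$.

Suppose $h_v(x)>\theta/4$. The other members of the bucket of $v$ have expected total value at most $\theta/32$ at $x$. With probability at least $1/2$ their total is at most $\theta/16$, and then the name of $v$ is decoded. Repeat $2\Lambda$ times. Some pair $(x,v)$ is missed with probability at most $n^22^{-2\Lambda}\le e^{-\Lambda}$. ∎

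**PROOF OF LEMMA 3.5.** (a) Condition on $v$ being a candidate. Let $X$ be the probability that the walk from $v$ meets $C\setminus\{v\}$ before $S$. Density gives $\mathbb E X\le pR+e^{-\Lambda}\le2\eta$. Hence

$$\Pr[X>\theta/4]\le8\eta/\theta=\theta/2 .$$

If the lists are complete, every $y\notin U_v$ has $h_v(y)\le\theta/4$, so $t_v\le X+\theta/4$. With probability at least $1-\theta$ we therefore have $t_v\le\theta/2$, and then $v$ is accepted.

(b) The first epoch for $F$ starts dense because $R_0>n$. Suppose an epoch starts $R$-dense. It stays so, since $S$ only grows.

Fix $Z\subseteq F\setminus S$ with $|Z|=R/2$. In any phase before which no node of $Z$ has been accepted, part (a) and inclusion–exclusion show that some node of $Z$ is accepted with conditional probability at least

$$(1-\theta)\eta/2-\eta^2/8\ \ge\ \eta/4 .$$

So the epoch accepts no node of $Z$ with probability at most $e^{-3\Lambda}$.

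Now draw a walk from $x$ independently of the epoch. Let $Z$ be the first $R/2$ distinct nodes of $F$ that it visits before the old $S$, if there are that many. The walk can visit $R/2$ distinct nodes of $F$ before the new $S$ only if no node of $Z$ is accepted. The probability of this event over the walk thus has expectation at most $e^{-3\Lambda}$ over the epoch. By Markov's inequality, it exceeds $e^{-\Lambda}$ with probability at most $e^{-2\Lambda}$.

Take a union bound over $x$ and the epochs. With probability at least $1-e^{-\Lambda}$, every epoch ends $(R/2)$-dense. Finally, a set that is $1$-dense for $F$ contains $F$. ∎

**PROOF OF THEOREM 3.6.** We consider only the phases for cold nodes. During these, every node outside $S$ is cold.

*The potential.* Let $v$ be cold of level $i$, and let $j\ge i$. View a leg of $v$ using only the first $j$ phases, as follows. Make the jump from $v$. Then follow the walk step by step until it is in $S_j$. Stop if it is in $S_i$; otherwise jump from there and repeat.

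Call each stretch of nodes outside $S_j$ that is followed step by step a *gap*. Charge one for each jump, and charge each gap its number of distinct nodes. Let $c_j(v)$ be the expected charge, given the first $j$ phases. On $\mathcal D$ there are no gaps after the last phase, so $c_J(v)=c(v)$.

Fix the outcome of the first $j-1$ phases. Suppose that $S_{j-1}$ is $R$-dense, where $R$ and $p$ are the parameters of phase $j$. By the strong Markov property, a gap that starts at $x$ is a walk $\omega$ from $x$ stopped just before $S_{j-1}$. Let $r(x)$ be its expected charge. Then $1\le r(x)\le R-1+ne^{-\Lambda}\le R$.

By (H1), phase $j$ leaves the existing jumps unchanged and refines each gap separately. Let $r'(x)$ be the expected charge of the refined gap. We claim that, averaging over phase $j$,

$$\mathbb E\,r'(x)\le(1+8\eta\theta)\,r(x).\tag{3}$$

The refinement consists of an initial gap and some number $H\ge0$ of jumps from $A_j$, each followed by a gap. These gaps may be empty. The *main charge* covers the initial gap, the first jump if there is one, and the gap after it if $H=1$. The rest is the *extra charge*.

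*The extra charge.* Fix the outcome of phase $j$ and condition on $H\ge1$. By (H2), each jump is followed by another with probability at most $\theta$. By density, the gap after the first jump contributes at most $\theta R+ne^{-\Lambda}$ in expectation on the event $H\ge2$. The later jumps and gaps contribute at most $(1+R)\theta/(1-\theta)$. The total is at most $5\theta R$.

Averaged over the phase, $\Pr[H\ge1]\le p\,r(x)$. So the expected extra charge is at most $5\eta\theta\,r(x)$.

*The main charge.* Fix $\omega$, which is independent of phase $j$, and let it have $k$ distinct nodes. For a node $u$ on $\omega$, let $a(u)$ count the distinct nodes before the first visit to $u$. Let $a'(u)$ count the distinct nodes after the last visit to $u$. Each of $a$ and $a'$ takes every value $0,\dots,k-1$ exactly once. Therefore

$$\sum_u\big(a(u)+1+a'(u)-k\big)=0,\tag{4}$$

and each term has absolute value at most $k$.

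If no node of $\omega$ is accepted, the main charge is $k$. Otherwise let $u$ be the first accepted node on $\omega$. When $H=1$, the gap after the jump runs to the end of $\omega$ and avoids $u$, so it lies after the last visit to $u$. In all cases the main charge is at most $a(u)+1+a'(u)$.

Let $q_u$ be the probability that $u$ is the first accepted node on $\omega$. By Lemma 3.5(a),

$$p(1-\theta)-kp^2\le q_u\le p .$$

By (4), the expected main charge exceeds $k$ by at most $k\sum_u(p-q_u)\le k^2p(\theta+kp)$. For $k<R$ this is at most $2\eta\theta k$.

Walks with $k\ge R$ have probability at most $e^{-\Lambda}$ and excess at most $n$. They contribute at most $\eta\theta\le\eta\theta\,r(x)$. Adding the three error terms proves (3).

*Summing over phases.* Let $\Psi_j$ be the sum of $c_j(v)$ over cold nodes of level at most $j$. Each $c_{j-1}(v)$ is a nonnegative constant plus a nonnegative combination of the values $r(x)$. Replacing $r$ by $r'$ in this expression gives $c_j(v)$. A node accepted in phase $j$ has $c_j(v)\le1+R\le2R$, and at most $pn$ nodes are accepted in expectation. Hence

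$$\mathbb E[\Psi_j\mid\text{first }j-1\text{ phases}]\le(1+8\eta\theta)\Psi_{j-1}+2\eta n$$

whenever all epochs begun so far started dense and there has been no abort. These conditions are determined before phase $j$, they only get stronger with $j$, and they hold on $\mathcal D$. Multiplying by their indicators and iterating gives

$$\mathbb E[\mathbf 1_{\mathcal D}\Psi_J]\le2\eta Jn\,e^{8\eta\theta J}=O(\Lambda^2n),$$

because $\eta J=O(\Lambda^2)$ and $\theta=\Lambda^{-2}$. ∎

**PROOF OF LEMMA 3.7.** Before a climb reaches $S_{j-1}$, each landing in $A_j$ starts a requested leg. Afterwards it requests only legs of smaller level. So the requests at $w$ correspond exactly to the jumps from $w$ made before reaching $S_{j-1}$. By the Markov property, their number is geometric given that it is positive.

By (H1), every visit of the walk to $w$ before $S_{j-1}$ occurs at the start of or inside a jump from $w$. Each such jump contains $\gamma_w$ visits in expectation. Wald's identity gives the formula for $Y$.

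For cold $w$, (H2) gives $Y(w,w)\le1/(1-\theta)\le2$. For hot $w$, a correct labeling gives $Y(w,w)\le G(w,w)\le10g(w)/\beta$. ∎

**PROOF OF LEMMA 3.8.** *Correctness.* Consider an ideal execution in which each list is extended by infinitely many independent legs and step 5 is repeated as often as needed. It agrees with SKELETON unless SKELETON aborts.

We show by downward induction that, before stage $j$, the tokens with target at most $j$ are independent, and each carries its initial jump, if it has one, followed by a climb to $S_j$. This holds for $j=J$, because $S_J=V\cup\{\dagger\}$.

At stage $j$, the tokens with target $j$ are then independent legs, and they are independent of the remaining tokens. The runs of each node are therefore independent and identically distributed. The run that a token receives is selected without looking at any unused run. So each token is extended by fresh independent legs until it reaches $S_{j-1}$. This completes the induction. The case $j=0$ gives the required skeletons.

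*Aborts.* By (H3), a given token needs more than $\Lambda$ runs at a given stage with probability at most $\theta^\Lambda\le e^{-\Lambda}$.

The legs consumed at $w$ form a prefix of its list. Their number $Z$ has mean $D(w)$. By Lemma 3.7, $Z$ is a sum of independent variables, each of which is either zero or geometric with mean $y=Y(w,w)\le b(w)$.

Put $t=1/((J+1)b(w))$ and $\lambda=-\ln(1-t)\ge t$. A geometric variable $X$ with mean $y$ satisfies

$$\mathbb E e^{\lambda X}=\frac1{1-yt}\le1+(1+1/J)yt .$$

Thus $\mathbb Ee^{\lambda Z}\le\exp\big(t(1+1/J)D(w)\big)$. By (1),

$$\Pr[Z>\mu(w)]\le e^{-tKb(w)}=e^{-\Lambda}.$$

A union bound gives the stated abort probability.

*The size of the stock.* Let $y_0=sY$. Let $\Gamma(v,w)=\sum_x\nu_v(x)Y(x,w)$ if $v$ has smaller level than $w$, and let $\Gamma(v,w)=0$ otherwise. Then $\Gamma^J=0$. Decomposing a leg into its first jump and the legs it requests gives $c=\mathbf 1+\Gamma c$.

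By (1), $\mu\le(1+1/J)(y_0+\mu\Gamma)+2Kb$. Iterating, and using $(1+1/J)^J\le3$, gives

$$\|\mu\|_1\le3\,(y_0+2Kb)(I-\Gamma)^{-1}\mathbf 1=3\,(y_0\cdot c+2K\,b\cdot c).$$

Here $y_0\cdot c$ is the expected number of jumps in the required skeletons, so it is at most $\ell(\mathcal I)$.

Fix a hot level $j$. In the required walks, each visit to $w\in A_j$ begins a stretch that lasts until the next visit to $S_j$. Its expected number of steps is at least $c(w)$, and these stretches share no steps. Hence $\sum_{w\in A_j}g(w)c(w)\le\ell(\mathcal I)$. It follows that

$$b\cdot c\le2\sum_{v\text{ cold}}c(v)+10J\,\ell(\mathcal I)/\beta .\qquad∎$$

**PROOF OF LEMMA 3.9.** Since $f=\sigma+fP_U$, row $z$ of $P'$ sums to $1-\sigma(z)/f(z)$. Since $f(x)$ is the expected number of visits to $x$ before leaving $U$, the exit edge $(x,y)$ has probability $f(x)P(x,y)$. Here $y=\dagger$ is allowed.

Given that edge, a path $z_0,\dots,z_t=x$ in $U$ has probability

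$$\frac{\sigma(z_0)}{f(x)}\prod_{i<t}P(z_i,z_{i+1})=\Big(\prod_{i<t}P'(z_{i+1},z_i)\Big)\frac{\sigma(z_0)}{f(z_0)} .$$

The right side is the probability that the $P'$-walk from $x$ follows the reversed path and is then absorbed. ∎

**PROOF OF LEMMA 3.10.** *Cost.* All clusters of a phase are handled by $O(1)$ calls on the block-diagonal matrix with blocks $P_{U_v}$. These give $f_v$, and they give $\nu_v$ and $\gamma_v$ with negligible error. The test value is $t_v=\sum_y\nu_v(y)\sum_{u\in C}h_u(y)$. Each node lies in at most $\Delta$ clusters, so the blocks and their exit edges have total size $O(\Delta\,\mathrm{size}(\mathcal I))$.

Every other operation is a sort, a prefix sum or a search in a table of prefix sums. In SKELETON, each jump belongs to at most one active token at any time. A repetition of step 5 can therefore be carried out by sorting all jumps and tokens. This gives depth $\mathrm{poly}(\Lambda)$ and work

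$$\mathrm{poly}(\Lambda)\big(\mathrm{size}(\mathcal I)+\|s\|_1+\min(\|\mu\|_1,e^{\Lambda/4})\big).$$

Let $\mathcal G$ be the event that the labeling is correct and $\mathcal D$ holds. It fails with probability at most $2e^{-\Lambda}$. Theorem 3.6 and Lemma 3.8 give

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\mu\|_1\big]\le\mathrm{poly}(\Lambda)\,(n+\ell(\mathcal I)).\tag{5}$$

Since $\|s\|_1\le\ell(\mathcal I)$, the bound on the expected work follows.

*A coupling.* Fix the labeling and the hierarchy, and suppose $\|\mu\|_1\le e^{\Lambda/4}$. Imagine that each jump from a cold node $v$ is drawn as a complete path that starts from $\sigma_v$ and runs until it leaves $U_v$. SKELETON looks only at the exit edges. By Lemma 3.9, revealing the remaining steps of the used jumps has the same law as sampling $\mathcal I'$ exactly.

Let $\mathcal F$ be the event that some such path does not start at its own node $v$. By (2), $\Pr[\mathcal F]\le e^{-3\Lambda/4}$. Outside $\mathcal F$, the execution can be coupled to agree with one that uses exact jumps. By Lemma 3.8, it then either aborts or produces the required independent walks.

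(a) We have $\ell(\mathcal I)\le\|s\|_1T(\mathcal I)\le e^{\Lambda/50}$. By (5) and Markov's inequality, the probability that $\mathcal G$ holds and $\|\mu\|_1>e^{\Lambda/4}$ is at most $e^{-\Lambda/5}$. Add the probabilities that $\mathcal G$ fails, that $\mathcal F$ occurs, and that SKELETON aborts later. The total is at most $e^{-\Lambda/6}$.

(b) The cluster $U_v$ enters $\mathcal I'$ only if $\mathcal F$ occurs or one of the required walks visits $v$. For a correct labeling, the latter has probability at most $\rho(v)\le\beta$. Hence

$$\mathbb E\,\mathrm{size}(\mathcal I')\le\Delta\big(\beta+e^{-3\Lambda/4}+e^{-\Lambda}\big)\,\mathrm{size}(\mathcal I)\le\mathrm{size}(\mathcal I)/2 .$$

(c) The quantity $\mathbb E\,\ell(\mathcal I')$ is the expected number of steps in the used cold jumps. Outside $\mathcal F$, these are disjoint parts of the required walks, so they contribute at most $\ell(\mathcal I)$.

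The event $\mathcal F$ depends only on the starting nodes of the imagined paths. Given those nodes, the paths have expected total length at most $e^{\Lambda/4}T(\mathcal I)$. So $\mathcal F$ contributes at most $e^{-\Lambda/2}T(\mathcal I)\le1$.

(d) Write $T=T(\mathcal I)$. By Markov's inequality, a $P$-walk survives $\lceil2T\rceil$ steps with probability at most $1/2$. By (2), a $P'$-walk from $z\in U_v$ survives $t$ steps with probability

$$\frac{(f_vP_{U_v}^{\,t})(z)}{f_v(z)}\le2Te^{2\Lambda}\,2^{-\lfloor t/\lceil2T\rceil\rfloor}.$$

This is at most $1/2$ for some $t=O(\Lambda T)$, uniformly in $z$. Hence $T(\mathcal I')\le2t$. ∎

**PROOF OF THEOREM 3.2.** Let $\epsilon'=\epsilon/(10N)$. Group the walks by the power of two $t$ with $t/2<L_i\le t$. There are $O(\log N)$ groups, and certainly at most $N$. We treat them independently.

For one group, multiply the transition matrix by $1-1/(2t)$ and request $\lceil\log_2(k/\epsilon')\rceil$ walks for each $x_i$. Each survives $t$ steps with probability at least $1/2$, and its lifetime is independent of its moves. Except with probability $\epsilon'$, every $x_i$ has a survivor. Truncating the first survivor to $L_i$ steps gives the required law. The resulting instance $\mathcal I_0$ has size $O(m)$, with $\ell(\mathcal I_0)=\tilde O(L)$ and $T(\mathcal I_0)\le4L$.

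Run RWSORT for at most $r^*=\lceil\log_2(\mathrm{size}(\mathcal I_0)/\epsilon')\rceil=O(\log N)$ rounds. Abort if a nonempty instance remains. By Lemma 3.10, the instance $\mathcal I_r$ after $r\le r^*$ rounds satisfies

$$\mathbb E\,\mathrm{size}(\mathcal I_r)\le2^{-r}\mathrm{size}(\mathcal I_0),\qquad \mathbb E\,\ell(\mathcal I_r)\le\ell(\mathcal I_0)+r,\qquad T(\mathcal I_r)\le e^{O(\log N\log\Lambda)}.$$

For large $C_0$, the last bound is at most $e^{\Lambda/100}$. There are three further sources of error.

- Some $\mathcal I_r$ is not tame. By Markov's inequality and $\|s\|_1\le\ell$, this has probability at most $N^{O(1)}e^{-\Lambda/100}\le\epsilon'$.
- The instance $\mathcal I_{r^*}$ is nonempty. This has probability at most $\epsilon'$.
- The errors in Lemma 3.10(a) add up over the rounds. They total at most $r^*e^{-\Lambda/6}\le\epsilon'$.

Each group thus has error at most $4\epsilon'$, and all groups together have error below $\epsilon/2$.

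Summing Lemma 3.10 over rounds and groups gives the stated costs. Inserting the reversed paths takes a few sorts per round, on no more records than the rounds have generated. ∎

**PROOF OF THEOREM 3.1.** It remains to implement SOLVE. The initial chain is reversible: $d(x)P(x,y)=d(y)P(y,x)$, where $d$ is the weighted degree.

If $P$ is reversible with respect to $d$, then the chain $P'$ of Lemma 3.9 is reversible with respect to $d'(z)=f(z)^2/d(z)$. Indeed,

$$d'(z)P'(z,z')=\frac{f(z)f(z')}{d(z)d(z')}\;d(z')P(z',z)$$

is symmetric in $z$ and $z'$. By (2), each round increases $\max_z|\ln d(z)|$ by $O(\Lambda)$. So this maximum stays polylogarithmic in $N$.

Every matrix $Q$ passed to SOLVE is a direct sum of principal submatrices of the current $P$. Hence $M=\mathrm{diag}(d)(I-Q)$ is symmetric, diagonally dominant and invertible, with nonpositive off-diagonal entries. It is therefore positive definite. Also

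$$\|M\|_2\le2\max d,\qquad \|M^{-1}\|_2\le\|M^{-1}\|_\infty\le T/\min d .$$

So the logarithm of its condition number is polylogarithmic in $N$.

Since $(I-Q)^{-1}=M^{-1}\mathrm{diag}(d)$, both kinds of call reduce to systems in $M$. The solver of [16] reaches the required accuracy with nearly linear work and polylogarithmic depth, with probability at least $1/2$.

We can certify success from the residual, because the entrywise error is at most $T$ times the dimension times the largest residual entry. We make $O(\Lambda)$ independent attempts per call, each cut off at its work and depth bounds. The probability that some call has no successful attempt is below $\epsilon/2$. Together with the error $\epsilon/2$ from the proof of Theorem 3.2, this proves the theorem. ∎
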